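# Distributed Nested SVRG and the Optimal Trade-off between Runtime, Communication and Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

An average of $N=mn$ smooth convex functions with condition number $\kappa$ is split at random over $m\le \mathrm{poly}(n)$ machines. Lee, Lin and Ma showed that when $\kappa\le n^{0.9}$, distributed SVRG reaches inverse-polynomial accuracy with the optimal parallel runtime $O(n)$ and the optimal communication $O(m)$. We give a distributed nested SVRG method (DNSVRG) that keeps both bounds for all $\kappa\le\min\{N,n^2\}^{0.9}$. It moves no data and uses nearly the fewest rounds possible at this runtime. Allowing a one-time data allocation step, we then determine all achievable combinations of runtime, communication and rounds for every $\kappa$, up to logarithmic factors. Only one constraint links these resources: the product of runtime and rounds must be at least of order $\kappa$.

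## 1 Introduction

This paper concerns the problem
$$\min_{x\in\mathbb R^d} f(x)=\frac1N\sum_{i=1}^N f_i(x),\tag{1}$$
where each of $m\ge2$ machines stores $n=N/m$ of the functions. Every $f_i$ is convex and $L$-smooth, $f$ is $\mu$-strongly convex with minimizer $x^*$, and $\kappa=L/\mu$. Given a starting point $x^0$, let $\Delta=f(x^0)-f(x^*)$. A random point $\hat x$ is *$\epsilon$-optimal* if $\mathbb Ef(\hat x)-f(x^*)\le\epsilon\Delta$. We assume $\epsilon\le1/2$ and write $\Lambda=\ln(2/\epsilon)$.

We use the three resources of Lee, Lin and Ma [1]. Phases of local computation are separated by $R$ *rounds* of point-to-point messages. The *communication* $C$ is the total number of vectors sent. The *parallel runtime* $T$ is the sum, over phases, of the largest number of gradients evaluated by one machine. The machines share a random seed.

For $\epsilon=1/\mathrm{poly}(n)$ and $\kappa\le n^{1-\delta}$, the main result of [1] gives $T=O(n)$, $C=O(m)$ and $R=O(1)$. Once $\kappa\gg n$, each method of [1] loses its optimal bound on runtime or on communication. We prove three results.

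1. **A larger optimal regime.** DNSVRG has $T=O(n)$ and $C=O(m)$ for all $\kappa\le\min\{N,n^2\}^{1-\delta}$ and $m\le\mathrm{poly}(n)$. It needs only a random partition, and its bounds do not depend on $d$ (Theorem 1 and Corollary 1). For the common choice $\kappa=\sqrt N$, the admissible number of machines grows from nearly $n$ to nearly $n^3$.

2. **All condition numbers.** Define
$$T_*=n+\sqrt{n\kappa/m}+\sqrt\kappa,\qquad C_*=m+\sqrt{m\kappa/n},\qquad R_*=1+\sqrt{\kappa/n}.$$
Up to factors polylogarithmic in $N,\kappa,d,1/\epsilon$, which $\tilde O$ hides, every triple satisfying
$$T\ge T_*,\qquad C\ge C_*,\qquad R\ge R_*,\qquad RT\ge\kappa\tag{2}$$
is achievable (Theorem 2). No data is moved when $T=T_*$. For larger $T$ we use one preliminary allocation step which, as in Option 1 of [1], is not charged to $C$.

3. **Matching lower bounds.** At high accuracy and in polynomially large dimension, the four conditions in (2) are necessary for every randomized first-order algorithm, up to a factor $O(\log m)$ (Theorem 3).

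**Table 1.** Costs for $m\le n\le\kappa\le N$, ignoring logarithmic factors and data allocation.

| Algorithm | Runtime | Communication | Rounds |
|---|---|---|---|
| DSVRG [1, 2] | $\kappa$ | $m$ | $\kappa/n$ |
| Proximal point accelerated DSVRG [1, 2] | $\sqrt{n\kappa}$ | $m\sqrt{\kappa/n}$ | $\sqrt{\kappa/n}$ |
| Accelerated mini-batch SVRG [1, 7] | $n$ | $\min\{m\sqrt\kappa,\kappa\}$ | $\sqrt\kappa$ |
| **This paper, no data moved** | $n$ | $m$ | $\kappa/n$ |
| **This paper**, $n\le T\le\sqrt{n\kappa}$ | $T$ | $m$ | $\kappa/T$ |

## 2 Related Work

DSVRG [1] runs SVRG [3] with the full gradients computed in parallel. The journal version [2] proves that $\tilde\Omega(\sqrt{\kappa/n}\log(1/\epsilon))$ rounds are necessary for a class of algorithms modeled on that of Arjevani and Shamir [15]. That bound does not involve the runtime.

Shamir [4] removes the extra samples of DSVRG for least squares, and Cen et al. [5] remove them when the local objectives are similar. The runtimes in [5] remain $\tilde O(n+\kappa)$ and $\tilde O(n+\sqrt{n\kappa})$. Wang, Wang and Srebro [6] trade memory for rounds in stochastic least squares. They also note that DSVRG loses its linear speedup when the condition number exceeds the local sample size.

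Mini-batch Katyusha [7] has runtime $\tilde O(T_*)$, but it communicates in each of its roughly $\sqrt\kappa$ iterations. For serial algorithms, Hannah et al. [9] showed that about $\log(1/\epsilon)/\log(N/\kappa)$ full gradients suffice on well-conditioned problems.

DNSVRG has several known ingredients. Its basic step is a standard accelerated variance-reduced step [7, 8]. Nested reference points were introduced by Zhou, Xu and Gu [10] for nonconvex problems. Pulling the iterate toward an earlier one is the idea behind Katyusha momentum [7] and Lookahead [11]. We apply this pull at every time scale, and show that the nested estimator then preserves acceleration with only a constant total loss. Section 4 combines proximal point acceleration [12, 13] with the idea of Jin et al. [14] that added noise allows samples to be reused.

Our lower bound uses a randomly rotated chain with flat regions, following Woodworth and Srebro [16]. Their work already gives the requirement $T\gtrsim n+\sqrt{n\kappa/m}$. Chains that advance only on rare samples appear in lower bounds for stochastic optimization with intermittent communication [17, 18]. In particular, Novoselov et al. [18] randomly mask whole sample losses. We adapt these ideas to a fixed dataset, adaptive choices of indices, and a budget on messages.

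## 3 Distributed Nested SVRG

DSVRG makes about $\kappa$ sequential updates per stage, which limits its runtime. An accelerated method needs only $\sqrt\kappa$ updates, but its usual implementation draws a large batch for each one. We instead use batches of very unequal sizes: roughly $4^\ell$ samples once every $2^\ell$ updates. One machine processes the small, frequent batches alone. The large batches are shared among more machines, but they are rare, so they cause little communication.

### 3.1 Data Allocation

**Assumption 1** (random partition). *The initial assignment of $n$ functions to each machine is a uniformly random partition.*

Give each machine $n$ slots and let it place its functions in them in random order. For any fixed numbering of the slots, the index $\pi(t)$ stored in slot $t$ defines a uniform permutation of $[N]$. The next lemma restates the coupling of [1, Lemma 1].

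**Lemma 1.** *Let $U_1,\dots,U_N$ be independent and uniform on $[N]$, and independent of $\pi$. Then the indices $r_t=\pi(\min\{t,U_t\})$ are independent and uniform on $[N]$.*

*Proof.* Condition on $\pi(t')$ and $U_{t'}$ for all $t'<t$. Then $r_t$ equals each earlier $\pi(t')$ with probability $1/N$. Otherwise it equals $\pi(t)$, which is uniform on the remaining indices. ∎

Sample $r_t$ always lies in one of the first $t$ slots. We therefore give the early positions $t$ to the *frequent* batches, whatever the time at which those batches are used.

The algorithm will request, in a fixed order, $M_\ell$ batches of $B_\ell$ samples at each level $\ell=0,\dots,J+1$. Let $Q_\ell=M_\ell B_\ell$ and $Q=\sum_\ell Q_\ell$. Machines $1,\dots,a$ are *leaders*. Levels up to a cutoff $\ell_0$ are *local*, and they will contain at most $an$ samples in total. The other levels are *shared*. If $Q\le an$, we declare every level local.

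- **Slots.** The leaders own slots $1,\dots,an$, in order. Each other machine in turn owns the next $n'=\lceil n/(J+1)\rceil$ slots. The remaining slots are numbered arbitrarily.
- **Local batches** consume positions $1,2,\dots$ in order of use. The owner of slot $t$ processes $r_t$, having copied that function beforehand if necessary. When a leader has used its positions, it passes the state of the algorithm to the next leader.
- **Shared levels** receive consecutive intervals $I_\ell$ of $Q_\ell$ positions, in increasing order of $\ell$, starting at $an+1$. The $k$-th batch of level $\ell$ uses the positions $t\in I_\ell$ with $t\equiv k\pmod{M_\ell}$. Each sample is processed where it is stored. The current leader sends two points to each machine involved and receives a partial sum.

The $U_t$ come from the shared seed. By Lemma 1, all batches consist of independent uniform samples. If $a=1$, nothing is copied. In general each leader copies at most $n$ functions, and the expected number of copies is at most $\sum_{t\le an}(t-1)/N\le a^2n/m$.

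### 3.2 Algorithms and guarantees

Let $G_\ell(y,x)$ be the average of $\nabla f_i(y)-\nabla f_i(x)$ over the next batch of level $\ell$. From a pair $(x,z)$, an accelerated step is
$$y=(1-\theta)x+\theta z,\qquad z^+=(1-\theta)z+\theta y-\frac\theta\mu v,\qquad x^+=(1-\theta)x+\theta z^+,\tag{3}$$
where $v$ estimates the gradient at $y$. In Algorithm 1, the input $h$ estimates the gradient at $x$.

> **Algorithm 1** $\mathrm{Block}(\ell,x,z,h)$
>
> 1. If $\ell=0$, return $(x^+,z^+)$ from (3) with $v=h+G_0(y,x)$.
> 2. $(x_1,z_1)\leftarrow\mathrm{Block}(\ell-1,x,z,h)$.
> 3. $(x',z')\leftarrow(1-\omega_\ell)(x_1,z_1)+\omega_\ell(x,z)$.
> 4. Return $\mathrm{Block}(\ell-1,x',z',h+G_\ell(x',x))$.

> **Algorithm 2** Distributed Nested SVRG (DNSVRG)
>
> 1. Set $x=z=x^0$.
> 2. For each of $S$ stages:
>    - Set $\tilde x=x$ and compute $\nabla f(\tilde x)$ using all machines.
>    - Repeat $P$ times: $(x,z)\leftarrow\mathrm{Block}(J,x,z,\nabla f(\tilde x)+G_{J+1}(x,\tilde x))$.
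> 3. Return $x$.

The free parameters are the number $a$ of leaders and the factor $\beta$ by which a stage reduces the error. Set
$$J=\lceil\log_4\kappa\rceil,\quad H=J+1,\quad\theta=2^{-J-2},\quad S=\lceil\Lambda/\ln\beta\rceil,\quad P=\lceil16\ln(2\beta)\rceil,\quad K=SP.$$
Thus $M_\ell=K2^{J-\ell}$ for $\ell\le J$, and $M_{J+1}=K$. Let $\ell_0$ be the largest $\ell\in\{0,\dots,J\}$ with $300K2^{J+\ell}\le an$, or $-1$ if there is none. For $0\le\ell\le J$, set
$$\omega_\ell=\begin{cases}\frac18(4/5)^{\ell_0-\ell},&\ell\le\ell_0,\\ \frac1{8H},&\ell>\ell_0,\end{cases}\qquad B_\ell=\lceil4^\ell/\omega_\ell^2\rceil,$$
and let $B_{J+1}=\lceil512\beta\kappa H\rceil$. The Appendix contains the proof of the following guarantee.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Suppose Assumption 1 holds, $2\le\beta\le2/\epsilon$, $1\le a\le1+\Lambda\sqrt{\kappa/n}$, and*
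$$\beta\kappa\Lambda^2H^4\le cN.\tag{4}$$
*Then DNSVRG returns an $\epsilon$-optimal point with*
$$\mathbb ET=O\big((S+a)n+\Lambda\sqrt\kappa\log m\big),\qquad C=O(Sm),\qquad R=O\Big(\Lambda+\min\Big\{\frac{\kappa\Lambda^2}{an},\Lambda\sqrt\kappa\Big\}\Big).$$
*If $a=1$, no data is moved. If also $\beta\kappa\Lambda H^2\le cn$, then $R\le2S$.*

The runtime depends only on the shared seed. Redrawing the seed until $T\le2\mathbb ET$ at most doubles the expected error, so the runtime bound can be made worst-case.

**Corollary 1.** *Fix $0<\delta<1$ and $s\ge1$. Under Assumption 1, let $m\le n^s$, $\epsilon=n^{-s}$ and $\kappa\le\min\{N,n^2\}^{1-\delta}$, with $n$ sufficiently large. Then DNSVRG finds an $\epsilon$-optimal point without moving data, with*
$$\mathbb ET=O\Big(\frac{n\Lambda}{\log(N/\kappa)}\Big),\qquad C=O\Big(\frac{m\Lambda}{\log(N/\kappa)}\Big),\qquad R=O\Big(\Lambda+\frac{\kappa\Lambda^2}n\Big).$$
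*The constants are absolute, and $\Lambda/\log(N/\kappa)=O(s/\delta)$.*

*Proof.* Take $a=1$ and $\beta=\sqrt{N/\kappa}\le n^s$. For large $n$, condition (4) holds and $\Lambda\sqrt\kappa\log m\le n$. ∎

When $\kappa\le n^{1-\delta}$, the choice $\beta=n^{\delta/2}$ in Theorem 1 gives runtime $O(n)$, communication $O(m)$ and $O(1)$ rounds. The main result of [1] is therefore a special case.

## 4 Distributed Proximal Point Accelerated Nested SVRG

To remove condition (4), we apply DNSVRG to better conditioned subproblems. For $1\le\kappa'\le\kappa$ and $\lambda=L/\kappa'$, let $p(y)$ and $f_\lambda(y)$ be the minimizer and the minimum of $f(x)+\frac\lambda2\|x-y\|^2$.

We use the standard properties of this Moreau envelope. It is $\lambda$-smooth and $\mu/2$-strongly convex, with $\nabla f_\lambda(y)=\lambda(y-p(y))$. It satisfies $f_\lambda\le f$, and it has the same minimizer and minimum as $f$. Set
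$$\tau=\frac{\epsilon}{8\kappa^2},\quad\theta'=\frac14\sqrt{\frac\mu{2\lambda}},\quad t_0=\Big\lceil\frac{\ln(2/\tau)}{\theta'}\Big\rceil,\quad\epsilon'=\frac{\tau\epsilon^2}{96d\kappa^6t_0^2},\quad\sigma^2=\frac{\tau\|\nabla f(x^0)\|^2}{2\kappa d}.$$

Let $\mathcal A(y)$ be the output of DNSVRG on the functions $f_i+\frac\lambda2\|\cdot-y\|^2$. It is started at $y$, with constants $(2L,\lambda)$ in place of $(L,\mu)$, accuracy $\epsilon'$ and $\beta=2$. All calls use the same slots and seed.

> **Algorithm 3** Proximal Point Accelerated DNSVRG
>
> 1. Set $x=z=x^0$.
> 2. Take $t_0$ steps of (3), with $(\theta',\mu/2)$ in place of $(\theta,\mu)$ and $v=\lambda(y-\mathcal A(y))+\zeta$. Each $\zeta\sim\mathcal N(0,\sigma^2I)$ is drawn afresh.
> 3. Return whichever of $z$ and $x^0$ has the smaller value of $\|\nabla f\|$.

**Theorem 2.** *Under Assumption 1, for every $\kappa$ and every $T\ge T_*$, an $\epsilon$-optimal point can be found with expected runtime $\tilde O(T)$, communication $\tilde O(C_*)$ and $\tilde O(R_*+\kappa/T)$ rounds. Beforehand, at most $n$ functions are copied in expectation, and no machine stores more than $2n$. For $T=T_*$, nothing is copied.*

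The proof is in the Appendix.

## 5 Lower Bounds

We now allow any placement of at most $2n$ indices per machine that is chosen independently of the functions. A machine learns about the functions through messages, and through queries that return $f_i(x)$ and $\nabla f_i(x)$ for an index it stores. A designated machine produces the output. The algorithm is otherwise arbitrary and may be randomized. A message of any length counts as one unit of communication.

**Theorem 3.** *Let $m\ge1280$, $\kappa\ge4$, $\epsilon\le\kappa^{-2}$ and $T,R\ge1$. Let $d$ exceed a sufficiently large fixed polynomial in $m,T,\kappa,1/\epsilon$. Suppose an algorithm finds an $\epsilon$-optimal point for every instance of (1) within worst-case budgets $T$, $C$ and $R$. Then*
$$1+\min\Big\{\frac Tn,\frac Cm\Big\}=\Omega\Big(\frac{\Lambda}{\ln(1+\sqrt{N/\kappa})}\Big),\qquad T=\Omega(\Lambda\sqrt\kappa),$$
$$R=\Omega\Big(\frac{\Lambda\sqrt{\kappa/n}}{\log m}\Big),\qquad RT=\Omega\Big(\frac{\kappa\Lambda^2}{\log m}\Big).$$

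If $\epsilon\le(N\kappa)^{-c_0}$ for a large absolute constant $c_0$, the first line gives $T=\Omega(T_*)$ and $C=\Omega(C_*)$. Together with Theorem 2, this establishes (2). In particular, the three resources cannot all be nearly optimal at once when $m$, $n$ and $\kappa/n$ are polynomially large.

Where Corollary 1 and Theorem 3 both apply, the runtime and communication of DNSVRG match the lower bounds up to absolute constants and the additive cost of one full gradient. Runtime $O(n)$ also forces $R=\Omega(1+(\kappa/n)\log n)$, and DNSVRG is within a factor $O(\log n)$ of this. Thus no algorithm with runtime $O(n)$ can retain the constant round count of [1] when $\kappa\gg n/\log n$.

## Appendix

Let $D_F(x,y)=F(x)-F(y)-\langle\nabla F(y),x-y\rangle$ and $D=D_f$. Smoothness and convexity give $\|\nabla f_i(x)-\nabla f_i(y)\|^2\le2LD_{f_i}(x,y)$. Hence $G_\ell(y,x)$ has mean $\nabla f(y)-\nabla f(x)$, and
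$$\mathbb E\|G_\ell(y,x)-\mathbb EG_\ell(y,x)\|^2\le2LD(x,y)/B_\ell.\tag{5}$$
For a function $F$ and any fixed point $u$, define
$$\Phi(x,z)=F(x)-F(u)+\tfrac\mu2\|z-u\|^2.$$
We begin with the usual one-step estimate.

**Lemma 2.** *Let $F$ be $L$-smooth and $\mu$-strongly convex, and let $0<\theta\le1/(4\sqrt\kappa)$. If $v=\nabla F(y)+e$ in (3), with $\mathbb Ee=0$, then*
$$\mathbb E\big[\Phi(x^+,z^+)+\tfrac\mu8\|z^+-z\|^2\big]\le(1-\theta)\big(\Phi(x,z)-D_F(x,y)\big)+\tfrac{2\theta^2}\mu\mathbb E\|e\|^2.$$

*Proof.* The point $z^+$ minimizes $\theta\langle v,\cdot\rangle+\frac{\theta\mu}2\|\cdot-y\|^2+\frac{(1-\theta)\mu}2\|\cdot-z\|^2$, whose Hessian is $\mu I$. Therefore
$$\theta\langle v,z^+-u\rangle\le\tfrac{\theta\mu}2\|u-y\|^2+\tfrac{(1-\theta)\mu}2\big(\|u-z\|^2-\|z^+-z\|^2\big)-\tfrac\mu2\|u-z^+\|^2.$$
We have $x^+-y=\theta(z^+-z)=(1-\theta)(x-y)+\theta(u-y)+\theta(z^+-u)$. Smoothness and strong convexity at $y$ give
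$$F(x^+)\le(1-\theta)\big(F(x)-D_F(x,y)\big)+\theta\big(F(u)-\tfrac\mu2\|u-y\|^2\big)+\theta\langle v-e,z^+-u\rangle+\tfrac{L\theta^2}2\|z^+-z\|^2.$$
Combining the two inequalities and using $1-\theta-\kappa\theta^2\ge\frac12$,
$$\Phi(x^+,z^+)+\tfrac\mu4\|z^+-z\|^2\le(1-\theta)\big(\Phi(x,z)-D_F(x,y)\big)+\theta\langle e,u-z^+\rangle.$$
The last term has the same expectation as $\theta\langle e,z-z^+\rangle$, which is at most $\frac\mu8\|z^+-z\|^2+\frac{2\theta^2}\mu\|e\|^2$. ∎

The weights of Section 3.2 satisfy $\omega_\ell\le\frac18$, $\omega_{\ell-1}\ge\frac45\omega_\ell$ and $\sum_\ell\omega_\ell\le\frac34$. Define
$$\gamma_0=\theta,\qquad\rho_\ell=(1-\gamma_{\ell-1})(1-\omega_\ell),\qquad\gamma_\ell=(1+\rho_\ell)\gamma_{\ell-1}.$$
Then $\gamma_\ell\le2^{\ell-J-2}$. For $1\le\ell\le J$, it follows that
$$\gamma_{\ell-1}\le\tfrac18,\qquad\rho_\ell\ge\tfrac34,\qquad\kappa\gamma_{\ell-1}^2\le4^\ell/64.\tag{6}$$
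Since $1+\rho_\ell\ge2-\gamma_{\ell-1}-\omega_\ell$, we also have
$$\tfrac14\ge\gamma_J\ge\tfrac14\Big(1-\tfrac12\sum_{\ell=1}^J(\gamma_{\ell-1}+\omega_\ell)\Big)\ge\tfrac18.\tag{7}$$

The next lemma is the main estimate. An error in the input $h$ acts as a linear perturbation of $f$ throughout a block, and the extra term $\|w\|^2$ pays for it.

**Lemma 3.** *Let $F$ be $f$ plus a linear function. For $0\le\ell\le J$, let $(x^+,z^+)=\mathrm{Block}(\ell,x,z,h)$, and define $w$ by $x^+=(1-\gamma_\ell)x+\gamma_\ell(z+w)$.*

*(a) If $h=\nabla F(x)$, then*
$$\mathbb E\big[\Phi(x^+,z^+)+\tfrac{\mu\omega_\ell}8\|w\|^2\big]\le(1-\gamma_\ell)\Phi(x,z).$$

*(b) If $h=\nabla F(x)+e$, where $e$ has mean zero and is independent of the batches inside the call, then*
$$\mathbb E\big[\Phi(x^+,z^+)+\tfrac{3\mu\omega_\ell}{32}\|w\|^2\big]\le(1-\gamma_\ell)\Phi(x,z)+\tfrac{8\gamma_\ell^2}{\mu\omega_\ell}\mathbb E\|e\|^2.$$

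*Proof.* Note that $D_F=D$, and that $F$ and $f$ have the same gradient differences.

*Part (a) implies part (b) at the same level.* Condition on $e$ and apply (a) to $F+\langle e,\cdot\rangle$. The additional linear terms, moved to the left side, are
$$\langle e,x^+-u\rangle-(1-\gamma_\ell)\langle e,x-u\rangle=\gamma_\ell\langle e,z-u+w\rangle.$$
Now use $\mathbb E\langle e,z-u\rangle=0$ and $\gamma_\ell|\langle e,w\rangle|\le\frac{\mu\omega_\ell}{32}\|w\|^2+\frac{8\gamma_\ell^2}{\mu\omega_\ell}\|e\|^2$.

*Part (a) at level $0$.* Here $w=z^+-z$. By (5), the noise term in Lemma 2 is at most $4\kappa\theta^2D(x,y)\le(1-\theta)D(x,y)$, and the claim follows.

*Induction step.* Write $\gamma=\gamma_{\ell-1}$, $\omega=\omega_\ell$ and $\rho=\rho_\ell$. Let $w_1,w_2$ be the vectors $w$ of the two recursive calls. Part (a) for the first call gives
$$\mathbb E\big[\Phi(x_1,z_1)+\tfrac45\cdot\tfrac{\mu\omega}8\|w_1\|^2\big]\le(1-\gamma)\Phi(x,z).$$
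Expand $\Phi(x_1,z_1)$ and $\Phi(x,z)$ around their weighted mean $(x',z')$. The linear terms cancel. Dropping the nonnegative remainder of $\Phi(x_1,z_1)$, we obtain
$$\Phi(x',z')\le(1-\omega)\Phi(x_1,z_1)+\omega\Phi(x,z)-\omega D(x,x')-\tfrac{\mu\omega}2\|z'-z\|^2.$$
Conditionally on the first call, part (b) and (5) give
$$\mathbb E\big[\Phi(x^+,z^+)+\tfrac35\cdot\tfrac{\mu\omega}8\|w_2\|^2\big]\le(1-\gamma)\Phi(x',z')+\frac{20\kappa\gamma^2}{\omega B_\ell}D(x,x').$$
By (6), the last coefficient is at most $\frac5{16}\omega\le(1-\gamma)\omega$. Also $(1-\gamma)(1-(1-\omega)\gamma)=1-\gamma_\ell$. The three inequalities therefore combine to
$$\mathbb E\big[\Phi(x^+,z^+)+\tfrac{\mu\omega}8V\big]\le(1-\gamma_\ell)\Phi(x,z),\qquad V=\tfrac45\rho\|w_1\|^2+\tfrac35\|w_2\|^2+\tfrac72\|z'-z\|^2.$$

It remains to show $\|w\|^2\le V$. From $x'=x+(1-\omega)\gamma(z+w_1-x)$ and $x^+=(1-\gamma)x'+\gamma(z'+w_2)$, we get
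$$w=\frac{\rho w_1+w_2+(z'-z)}{1+\rho}.$$
By Cauchy–Schwarz and $\rho\ge\frac34$,
$$\|w\|^2\le\frac{\frac54\rho+\frac53+\frac27}{(1+\rho)^2}\,V\le V.\qquad∎$$

### The proof of Theorem 1

**Convergence.** Take $F=f$ and $u=x^*$. Let $\tilde\Phi$ be the potential at the start of a stage, and $\Phi$ its value before one of that stage's calls to $\mathrm{Block}(J,\cdot)$. Comparing both $\nabla f_i(x)$ and $\nabla f_i(\tilde x)$ with $\nabla f_i(x^*)$ shows that the input error satisfies $\mathbb E\|e\|^2\le4L(\Phi+\tilde\Phi)/B_{J+1}$.

By Lemma 3(b), (7) and $\omega_J\ge1/(8H)$, the potential $\Phi^+$ after the call satisfies
$$\mathbb E\Phi^+\le\frac78\Phi+\frac{16\kappa H}{B_{J+1}}(\Phi+\tilde\Phi)\le\frac{15}{16}\Phi+\frac{\tilde\Phi}{32\beta}.$$
After $P$ calls, the expected potential is at most $\big((15/16)^P+\frac1{2\beta}\big)\tilde\Phi\le\tilde\Phi/\beta$. Initially $\Phi\le2\Delta$, so the final expected error is at most $2\beta^{-S}\Delta\le\epsilon\Delta$.

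**The allocation fits.** Since $\ln2\le\ln\beta\le\Lambda$, we have $K=\Theta(\Lambda)$. If $a\ge2$, then $a^2\le4\Lambda^2\kappa/n$. For small $c$, condition (4) then gives $aH=O(m)$ and $a\le m/2$. The bound $a\le m/2$ also holds for $a=1$.

If $\ell_0\ge0$, then
$$\sum_{\ell\le\ell_0}Q_\ell\le65K2^{J+\ell_0}\sum_{i\ge0}(25/32)^i\le300K2^{J+\ell_0}\le an.$$
For $\ell_0<\ell\le J$, we have $Q_\ell=64H^2K2^{J+\ell}$. Since $4^J<4\kappa$, it follows that $Q=O(\beta\kappa H^2K)$. By (4), $Q\le N/(2H)\le(m-a)n'$. The shared positions therefore lie within the runs of $n'$ slots.

If $\beta\kappa\Lambda H^2\le cn$, then $Q\le n$. With $a=1$, only the full gradients then require communication, and $R\le2S$.

**Full gradients and local batches.** The full gradients cost runtime $Sn$, communication $O(Sm)$ and $2S$ rounds. The local batches cost runtime at most $2an$. Each of the $a-1$ changes of leader takes one round and $O(H)$ vectors. All these costs are within the stated bounds, because $a\ge2$ implies $a\le4\Lambda^2\kappa/(an)$ and $a\le2\Lambda\sqrt\kappa$. It remains to treat the shared batches, so assume $Q>an$.

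**Rounds.** There are $M=K2^{J-\ell_0}\le4K\sqrt\kappa$ shared batches, each taking two rounds. If $\ell_0=J$, then $M=K$. Otherwise $300K2^{J+\ell_0+1}>an$, which gives $M\le2400K^2\kappa/(an)$. This proves the bound on $R$.

**Communication.** A level-$\ell$ batch involves only the owners of slots up to the end of $I_\ell$. There are at most $a+1+2HQ_\ell/n$ such machines for $\ell\le J$, and at most $a+1+HQ/n$ for $\ell=J+1$. Since $M_\ell Q_\ell=O(\kappa K^2H^2)$ for $\ell_0<\ell\le J$, the number of vectors sent is
$$O\big(Ma+\kappa K^2H^4/n+KHQ/n\big).$$
If $\ell_0<J$, then $Ma=O(\kappa K^2/n)$. If $\ell_0=J$, then $Ma\le KQ/n$. By (4), every term is $O(m)$.

**Runtime.** Consider a shared batch of level $\ell$. Positions with $U_t\ge t$ give each machine at most $\lceil n'/M_\ell\rceil$ samples.

Positions with $U_t<t$ give machine $j$ at most $X_j$ samples, where $X_j\sim\mathrm{Bin}(B_\ell,1/m)$ counts the batch's variables $U_t$ that fall in its slots. By Jensen's inequality,
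$$\mathbb E\max_jX_j\le\ln\sum_j\mathbb Ee^{X_j}\le\ln m+2B_\ell/m.$$
Summing over all batches of the at most $H+1$ shared levels, and using $n'\le n/H+1$, the expected runtime is $O(n+Q/m+M\log m)=O(n+\Lambda\sqrt\kappa\log m)$. ∎

### The proof of Theorem 2

We may assume $\nabla f(x^0)\ne0$. Uniformly in $\kappa'$, we have $\ln(2/\epsilon')=O(\ln(2d\kappa/\epsilon))$. Let $W=c'\ln^6(2d\kappa/\epsilon)$ for a large absolute constant $c'$. Then (4) holds for $\mathcal A$ whenever $\kappa'\le N/W$.

If $N<W$, accelerated gradient descent with full gradients uses $\tilde O(\sqrt\kappa)$ of each resource, which meets the claimed bounds. Otherwise we run Algorithm 3 with $\kappa'=\min\{\kappa,N/W\}$.

**Convergence.** Consider a reference process that uses $p(y)$ in place of $\mathcal A(y)$. It is independent of the partition, the slot contents and the seed. Let $\Phi_t=f_\lambda(x_t)-f(x^*)+\frac\mu4\|z_t-x^*\|^2$ be its potential.

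Since $2\mu\Delta\le\|\nabla f(x^0)\|^2\le2L\Delta$, we have $\tau\mu\Delta/\kappa\le d\sigma^2\le\tau\mu\Delta$. Lemma 2 applied to $f_\lambda$ gives
$$\mathbb E\Phi_t\le2(1-\theta')^t\Delta+\tau\Delta.$$
Thus $\mathbb E\Phi_{t_0}\le2\tau\Delta$, and $\mathbb E\|y_t-x^*\|^2\le4\mathbb E\Phi_t/\mu\le12\Delta/\mu$ for every $t$.

For fixed $y$, Theorem 1 gives
$$\mathbb E\|\mathcal A(y)-p(y)\|^2\le2\kappa'\epsilon'\|y-p(y)\|^2\le2\kappa\epsilon'\|y-x^*\|^2.$$
By independence, this bound also applies at the reference points $y_t$.

Two Gaussians with covariance $\sigma^2I$ whose means are at distance $r$ have total variation distance at most $r/\sigma$. Given the slot contents and the seed, couple the real and reference processes maximally at each step. They separate with probability at most
$$\sum_{t<t_0}\frac\lambda\sigma\mathbb E\|\mathcal A(y_t)-p(y_t)\|\le t_0\kappa^2\sqrt{24\epsilon'd/\tau}=\frac\epsilon{2\kappa}.$$
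The output has error at most $\|\nabla f(\hat x)\|^2/(2\mu)$. This is always at most $\kappa\Delta$, and it is at most $2\kappa^2\Phi_{t_0}$ if the processes agree. The expected error is therefore at most $4\kappa^2\tau\Delta+\epsilon\Delta/2=\epsilon\Delta$.

**Costs.** Let $q=\sqrt{\kappa/\kappa'}$, so that $\max\{1,\sqrt{\kappa/N}\}\le q=\tilde O(1+\sqrt{\kappa/N})$. There are $\tilde O(q)$ calls to $\mathcal A$. By Theorem 1, the runtime, communication and rounds are respectively
$$\tilde O(qan+\sqrt\kappa),\qquad\tilde O(qm),\qquad\tilde O\Big(q+\min\Big\{\frac\kappa{qan},\sqrt\kappa\Big\}\Big).$$
The choice $a=\min\{\lceil T/(qn)\rceil,\lceil\sqrt{\kappa'/n}\rceil\}$ gives the claimed bounds. Functions are copied only once, since the seed is reused. If $a>1$, their expected number is at most $a^2n/m\le4\kappa'/m\le n$. For $T=T_*$, the choice $a=1$ suffices, because $T_*\le3\max\{qn,\sqrt\kappa\}$. ∎

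### The proof of Theorem 3

The symbols $K,\lambda,\sigma,\rho$ are redefined in this proof. Fix an integer $1\le b\le N$, and set
$$\lambda=\frac L{36b},\qquad\alpha=\operatorname{arccosh}\Big(1+\frac\mu\lambda\Big),\qquad K=\Big\lfloor\frac{\ln(1/\epsilon)}{4\alpha}\Big\rfloor.$$
Since $\alpha=2\operatorname{arcsinh}\sqrt{18b/\kappa}\le17\ln(1+\sqrt{b/\kappa})$,
$$K+1=\Omega\Big(\frac\Lambda{\ln(1+\sqrt{b/\kappa})}\Big),\qquad\text{and so}\qquad K+1=\Omega\big(\Lambda\sqrt{\kappa/b}\big).\tag{8}$$
We will bound $K$ from above, so we may assume $K\ge1$. Put $\sigma=e^{-K\alpha}$ and $\eta=\sigma/(8\kappa K^2)$.

**The instance.** Let $x^0=0$, and let $v_1,\dots,v_K$ be uniformly random orthonormal vectors. Write $x_{[k]}=\langle v_k,x\rangle$, $x_{[0]}=1$ and $\rho(x)=\sqrt{1+\|x\|^2}$. Define *link* $k$ by
$$\phi_k(x)=\tfrac12\big(g_k(x)\big)_+^2,\qquad g_k(x)=x_{[k-1]}-x_{[k]}-\eta\rho(x).$$
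Split $[N]$ into $b$ groups, each of size at least $N/(2b)$. Choose groups $\xi_1,\dots,\xi_K$ independently and uniformly. For $i$ in group $A$, let
$$f_i(x)=\mu\|x\|^2+\frac{\lambda N}{|A|}\sum_{k:\,\xi_k=A}\phi_k(x).$$
Then $f=\mu\|x\|^2+\lambda\sum_k\phi_k$.

The links have locally Lipschitz gradients. We have $0\preceq\nabla^2\rho\preceq I/\rho$, $(g_k)_+\le\sqrt2\rho$, and $\sum_k\nabla g_k\nabla g_k^\top\preceq(8+2K\eta^2)I$. Almost everywhere, the Hessian of any sum of distinct links therefore lies between $-\sqrt2K\eta I$ and $9I$. Since $\lambda N/|A|\le L/18$, each $f_i$ is $L$-smooth and $\mu$-strongly convex. Also $0<\Delta\le f(0)\le L/72$.

**An accurate output must correlate with $v_K$.** If $\eta$ is replaced by $0$, the optimality conditions show that the minimizer is
$$x^\circ=\sum_{k=1}^K\frac{\cosh((K+\frac12-k)\alpha)}{\cosh((K+\frac12)\alpha)}\,v_k.$$
Its coefficients decrease and lie in $[\sigma,1]$. Restoring $\eta$ changes each $\nabla\phi_k(x^\circ)$ by at most $3\eta\rho(x^\circ)$. Hence
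$$\|x^*-x^\circ\|\le3(\lambda/\mu)K\eta\sqrt{K+1}\le\sigma/8.$$
Suppose $|\hat x_{[K]}|\le\frac\eta2\|\hat x\|$. Then $\sigma\le x^\circ_{[K]}\le\frac\eta2\sqrt K+2\|\hat x-x^\circ\|$, which gives $\|\hat x-x^*\|\ge\sigma/3$. Since $\sigma^2\ge\sqrt\epsilon\ge\kappa\epsilon$,
$$f(\hat x)-f(x^*)\ge\mu\sigma^2/18\ge4\epsilon\Delta.\tag{9}$$

**An ideal execution.** Run the algorithm for at most $R$ rounds and at most $T$ queries per machine, under the following rules.

- Each machine has a *progress*, initially $0$.
- A query made at progress $k$ is answered with links $k+2,\dots,K$ deleted. If the queried index belongs to $\xi_{k+1}$, the query is a *hit*, and the progress becomes $k+1$.
- A machine that receives a message has its progress raised to the current maximum over all machines.

Let $\mathcal E$ be the event that every query or output $x$ made at progress $k$ satisfies $|x_{[j]}|\le\frac\eta2\|x\|$ for all $j>k$. On $\mathcal E$, the deleted links vanish near each query point, so the ideal and real executions coincide.

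To bound $\Pr(\mathcal E)$, fix $k<K$ and modify the ideal execution in two ways. A machine halts at a query that would give it progress $k+1$. No messages are delivered after the first phase in which this happens. The modified execution does not depend on $v_{k+1},\dots,v_K$. It contains every query and output made at progress $k$ in the ideal execution, because a machine that keeps progress at most $k$ receives no message after that phase.

Given $v_1,\dots,v_k$, each of these at most $m(T+1)$ points satisfies $\mathbb Ex_{[j]}^2\le\|x\|^2/(d-K)$ for $j>k$. Markov's inequality and a union bound give $\Pr(\mathcal E)\ge\frac34$ once $d\ge K+16K^2m(T+1)/\eta^2$. This is a polynomial requirement on $d$.

Let $\mathcal F$ be the event that the ideal execution reaches progress $K$ within all three budgets. On $\mathcal E\setminus\mathcal F$, inequality (9) holds. By the accuracy guarantee, (9) has probability at most $\frac14$. Hence $\Pr(\mathcal F)\ge\frac12$.

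**Sequential depth.** A query raises progress by at most one, so $K\le T$. With $b=1$, (8) gives $T=\Omega(\Lambda\sqrt\kappa)$.

**Rounds and runtime.** Fix the vectors $v_k$, the placement and the algorithm's randomness. Consider a phase that begins with maximum progress $p$. The history so far is determined by $\xi_1,\dots,\xi_{p+1}$. Conditionally on it and on these groups, the later groups remain independent and uniform.

Fix a machine and $k\ge p+2$. Given $\xi_1,\dots,\xi_{k-1}$, the sequence of groups that the machine queries in this phase at progress $k-1$, for as long as it misses, is determined. Call link $k$ *cheap* for this machine if $\xi_k$ is among the first $\lfloor b/8\rfloor$ distinct groups of that sequence. This has conditional probability at most $\frac18$.

It follows that at least half of the links $p+2,\dots,p+g+1$ are cheap with probability at most $2^g8^{-g/2}=2^{-g/2}$. Let $Y$ be the largest $g\ge0$ for which this happens for some machine. Then $\Pr(Y\ge g)\le4m2^{-g/2}$, so $\mathbb EY=O(\log m)$.

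A machine that reaches progress $p+1+g$ with $g>Y$ passes at least $g/2$ links that are not cheap. It therefore makes at least $gb/16$ queries. Summing over the $R+1$ phases, on $\mathcal F$ we have
$$K\le\sum_r(1+Y_r)+16T/b.$$
Since $\Pr(\mathcal F)\ge\frac12$, Markov's inequality gives
$$K=O(R\log m+T/b).\tag{10}$$
If $b=16n$, a machine has access to at most $b/8$ groups. Every link beyond $p+1$ that it passes is then cheap, so $g\le Y$ and $K=O(R\log m)$. By (8), this proves the bound on $R$.

For the product bound, write $R'=R\ln m$ and distinguish three cases.

- If $T\le R'$, then $TR'\ge T^2=\Omega(\kappa\Lambda^2)$.
- If $T\ge nR'$, then $TR'\ge nR'^2=\Omega(\kappa\Lambda^2)$.
- Otherwise take $b=\lceil T/R'\rceil\le2T/R'$. Then (8) and (10) give $\Lambda\sqrt{\kappa R'/T}=O(R')$, so again $TR'=\Omega(\kappa\Lambda^2)$.

**Total work and communication.** Take $b=N$, so that each group is a single index. Given $\xi_1,\dots,\xi_k$, list the queries that would be made at progress $k$ if none of them were a hit. Order them by phase, then by machine, then by time. The list is independent of $\xi_{k+1}$, and the ideal execution contains all its entries up to and including the first hit.

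Call link $k+1$ *lucky* if its index is among the first $\lfloor N/16\rfloor$ listed indices, or is stored on one of the first $\lfloor m/32\rfloor$ distinct listed machines. This has probability at most $\frac18$. Passing an unlucky link requires more than $N/16$ queries at progress $k$, made by more than $m/32$ machines.

Let $Z$ count the pairs (machine, link) in which the machine stores the link's index. Then $\mathbb EZ\le2K$. By Markov's inequality, more than $K/2$ links are lucky with probability at most $\frac14$, and $Z>10K$ with probability at most $\frac15$. Some outcome in $\mathcal F$ avoids both events.

For that outcome, counting queries gives $mT\ge KN/32$. Next count the pairs (machine, progress value that it takes). Each such pair arises at the start, from a message, or from a hit. Hence
$$Km/64\le m+C+10K.$$
As $m\ge1280$, we conclude that $K\le32T/n$ and $K\le128(1+C/m)$. Together with (8), this proves the first bound of the theorem. ∎
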